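\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{a4wide}

\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{KLS isoperimetry in a local norm\\ and on the boundary of a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the dimension-free Kannan-Lov\'asz-Simonovits (KLS) inequality for isotropic log-concave measures: at each point, it suffices to test the gradient against those vectors of the unit ball along which the potential is almost affine. We also determine, up to a universal factor, the Poincar\'e constants of the cone measure and of the surface measure on the boundary of any centered convex body in dimension $n \geq 3$. The proofs take the recently established KLS theorem as an input.
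\end{abstract}

\section{Introduction}

The isoperimetric problem of Kannan, Lov\'asz and Simonovits \cite{KLS} asks how small the interface can be when a high-dimensional convex body is divided into two parts. It is usually posed for measures. A probability measure $\mu$ on $\RR^n$ is \emph{log-concave} if it has a density $e^{-V}$, where $V$ is convex and finite on an open convex set $\Omega$ and equals $+\infty$ elsewhere. It is \emph{isotropic} if it is centered and $\cov(\mu) = \id$. The \emph{isoperimetric constant} $\psi_\mu$ and the \emph{Poincar\'e constant} $C_P(\mu)$ are the best constants in
\begin{equation}\label{eq_cheeger}
\int |f - m_f| \, d\mu \leq \psi_\mu \int |\nabla f| \, d\mu
\qquad \text{and} \qquad
\var_\mu(f) \leq C_P(\mu) \int |\nabla f|^2 \, d\mu ,
\end{equation}
where $f$ is locally Lipschitz and $m_f$ is a median of $f$. For log-concave measures, $\psi_\mu^2$ and $C_P(\mu)$ agree up to a universal factor. Let $\psi_n$ be the supremum of $\psi_\mu$ over the isotropic log-concave measures on $\RR^n$. The KLS conjecture was that $\psi_n$ is bounded.

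Following work of Eldan \cite{Eldan}, Lee and Vempala \cite{LV} and Chen \cite{Chen}, Klartag and Lehec \cite{KL} proved that
\begin{equation}\label{eq_KL}
\psi_n \leq C (\log n)^5 .
\end{equation}
The exponent was later reduced to $1/2$ by Klartag \cite{Klog} and to $1/4$ by Letwin \cite{Letwin}. In 2026 the conjecture was proved by Song and Zhang \cite{SZ}, by Bizeul, Klartag and Lehec \cite{BKL} and by Balasubramanian and Kasiviswanathan \cite{BK}. We will use it in the form given by E.~Milman \cite[Theorem 1]{M26}: after a linear change of variables, his statement is that every log-concave $\mu$ satisfies
\begin{equation}\label{eq_KLS}
C_P(\mu) \leq 161 \, \| \cov(\mu) \|_{op} .
\end{equation}
The constant $161$ is not optimal; it is indicated in \cite{M26} that $16$ can be reached.

Thus the factor in front of the integral in \eqref{eq_cheeger} is now of the right order. We do not lower its numerical value here. Our improvement concerns the integrand $|\nabla f|$, which charges all directions equally at all points, however thin the support or steep the potential may be there. An isoperimetric inequality that does see the local geometry was found by Lov\'asz \cite{Lovasz}. In infinitesimal form, it says that for the uniform measure on a convex body $K$, the first inequality in \eqref{eq_cheeger} holds with a universal constant once $|\nabla f(x)|$ is replaced by the supremum of $\langle \nabla f(x), v \rangle$ over all $v$ with $x \pm v \in K$. Other inequalities of this type appear in Kolesnikov and Milman \cite{KM16}. Lov\'asz's inequality is better than the KLS inequality in short directions, but it can lose a power of $n$ in long ones.

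We show that the two restrictions on $v$ can be imposed simultaneously, for every isotropic log-concave measure. For $x \in \Omega$ let $B(x)$ be the set of all $v \in \RR^n$ such that
\begin{equation}\label{eq_body}
|v| \leq 1, \qquad V(x+v) + V(x-v) - 2V(x) \leq 1, \qquad V(x \pm v) - V(x) \leq \sqrt{n}.
\end{equation}
This is a convex, symmetric neighborhood of the origin. Define the \emph{local norm}
$$ \| \xi \|_x = \sup_{v \in B(x)} \langle \xi, v \rangle \qquad \qquad (\xi \in \RR^n). $$

\begin{theorem}\label{thm_local}
Let $n \geq 1$ and let $\mu$ be an isotropic, log-concave probability measure on $\RR^n$. Then for any locally Lipschitz $f: \Omega \to \RR$,
$$ \int |f - m_f| \, d\mu \leq C \int \| \nabla f(x) \|_x \, d\mu(x), $$
and $\var_\mu(f) \leq 4C^2 \int \| \nabla f(x) \|_x^2 \, d\mu(x)$ when $f \in L^2(\mu)$. Here $C$ is a universal constant, and one may take $C = 115$.
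\end{theorem}

Since $\| \xi \|_x \leq |\xi|$, the theorem contains \eqref{eq_KL} and the bound $\psi_n \leq C$. It is stronger than the better of the KLS and Lov\'asz inequalities: on the cube there is a function for which both lose a factor of $\sqrt{n}$, while Theorem \ref{thm_local} is tight up to a constant (Remark \ref{rem_cube}). In dimension one the local norm is pointwise optimal up to a constant (Remark \ref{rem_sharp}).

Here are two consequences. We write $d_H$ for the Hilbert metric in the interior of a convex body, that is, one half of the logarithm of the cross-ratio.

\begin{corollary}\label{cor_two}
Let $\mu$ be an isotropic, log-concave probability measure on $\RR^n$, and let $C$ be as in Theorem \ref{thm_local}.
\begin{enumerate}
\item[(i)] For any locally Lipschitz $f: \Omega \to \RR$,
$$ \int |f - m_f| \, d\mu \leq \sqrt{2}\, C \int \left( |\nabla f|^2 - \frac{\langle \nabla f, \nabla V \rangle^2}{n + |\nabla V|^2} \right)^{1/2} d\mu . $$
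\item[(ii)] Suppose that $\mu$ is uniform on a convex body $K$. Let $\eps > 0$, and let $A_0, A_1$ be Borel subsets of the interior of $K$ such that each pair $x \in A_0$, $y \in A_1$ satisfies $|x-y| \geq \eps$ or $d_H(x,y) \geq \eps$. Then
$$ \mu \big( K \setminus (A_0 \cup A_1) \big) \geq \frac{\eps}{C} \min \{ \mu(A_0), \mu(A_1) \}. $$
\end{enumerate}
\end{corollary}

Part (i) is an isoperimetric inequality on a convex hypersurface, namely the graph of $V/\sqrt{n}$. Our second theorem deals with closed convex hypersurfaces. Let $K \subseteq \RR^n$ be a convex body with barycenter at the origin, let $Y$ be uniform in $K$, and set
$$ s_K = \| \cov(Y) \|_{op}^{1/2}. $$
The boundary of $K$ carries two standard probability measures. The \emph{surface measure} is the normalized $(n-1)$-dimensional area. The \emph{cone measure} is the law of $Y / \| Y \|_K$, where $\| \cdot \|_K$ is the gauge of $K$. Their Poincar\'e constants are defined using the tangential gradient $\nabla_{\partial K}$.

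\begin{theorem}\label{thm_boundary}
Let $n \geq 3$, let $K \subseteq \RR^n$ be a convex body with barycenter at the origin, and let $\omega$ be its cone measure or its surface measure. Then for any Lipschitz $f: \partial K \to \RR$,
\begin{equation}\label{eq_boundary}
\int_{\partial K} |f - m_f| \, d\omega \leq C s_K \int_{\partial K} |\nabla_{\partial K} f| \, d\omega .
\end{equation}
Moreover $c \, s_K^2 \leq C_P(\omega) \leq C s_K^2$. The constants $c, C > 0$ are universal.
\end{theorem}

In particular, the first nonzero Laplace-Beltrami eigenvalue of a smooth closed convex hypersurface is within a universal factor of the first nonzero Neumann eigenvalue of the body it encloses. Applying the theorem to the surface measure of $K \times [-\eps, \eps]$ and letting $\eps \to 0$ returns the KLS inequality for $K$.

The closest results known to us are due to Kolesnikov and Milman. In \cite{KM14} they bound the Poincar\'e constant of a body in terms of data on its boundary. In \cite{KM18} they prove spectral gap estimates on the boundary under lower bounds on its curvatures. Theorem \ref{thm_boundary} requires no such bounds.

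The proofs rest on Klartag's needle decomposition \cite{Kneedle}, whose needles are transport rays of a $1$-Lipschitz function. Concentration of that function forces many of the needles to be short. This observation is not ours: it is how \cite{Kneedle} reproves E.~Milman's equivalence between concentration and isoperimetry \cite{M09}. We add two things. First, the same needles control the potential $V$ at a position-dependent scale. This yields Theorem \ref{thm_local}, and the case of the cone measure follows from it. Second, for the surface measure we pass from Euclidean to intrinsic concentration by using that among three unit normals, two are far from being antipodal.

\medskip
The letters $c, C, C'$ stand for positive universal constants, which may differ between occurrences. We write $|\cdot|$ and $\langle \cdot, \cdot \rangle$ for the Euclidean norm and scalar product, $B^n$ for the unit ball and $\| \cdot \|_{op}$ for the operator norm. Smooth means $C^\infty$.

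\section{Log-concave measures along transport rays}

We treat two settings at once.
\begin{enumerate}
\item[(a)] $M = \Omega \subseteq \RR^n$, the measure $\mu$ is log-concave with density $e^{-V}$, and $d = n$.
\item[(b)] $M$ is a closed, connected Riemannian manifold of dimension $d \geq 2$ with nonnegative Ricci curvature, $\mu$ is its normalized volume, and $V$ is constant.
\end{enumerate}

\begin{theorem}[Klartag \cite{Kneedle}]\label{thm_needle}
In either setting, let $E \subseteq M$ be a Borel set with $0 < \mu(E) < 1$. There exist a $1$-Lipschitz function $u: M \to \RR$, a family of disjoint open geodesic segments $I$, called needles, a probability measure $\nu$ on this family, and probability measures $\mu_I$ on $I$, such that $\mu = \int \mu_I \, d\nu(I)$ and for $\nu$-almost every $I$:
\begin{enumerate}
\item[(i)] $\mu_I(E) = \mu(E)$;
\item[(ii)] $u$ is an arclength parameter on $I$;
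\item[(iii)] in this parameter $\mu_I$ has density $q = J e^{-V}$, where $J > 0$ and $J^{1/d}$ is concave.
\end{enumerate}
\end{theorem}

This is obtained from Theorems 1.4 and 1.5 of \cite{Kneedle} as follows. Apply them to the unweighted volume of $\RR^n$ or of $M$, which satisfies $CD(0,d)$, and to the function $(1_E - \mu(E)) e^{-V}$. This function has integral zero and a finite first moment. It vanishes nowhere on $M$, so the transport rays of the guiding function $u$ cover almost all of $M$. The conditional densities $J$ of the volume have $J^{1/(d-1)}$ concave, and hence $J^{1/d}$ concave. It remains to intersect the rays with $M$, multiply by $e^{-V}$ and normalize. For $d = 1$ the theorem is trivial, with the single needle $\Omega$.

\medskip
The densities in (iii) are log-concave, so we recall some one-dimensional facts from Bobkov \cite{B96, B99}. Let $q$ be a log-concave probability density on an open interval, with distribution function $F$, median $m$ and standard deviation $\sigma$. Then $q \circ F^{-1}$ is concave on $(0,1)$, and
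$$ \frac{1}{2\sqrt{3}\, \sigma} \leq q(m) \leq \frac{1}{\sqrt{2}\, \sigma}. $$
Define the \emph{local length}
$$ \ell(t) = \frac{\min\{F(t), 1 - F(t)\}}{q(t)} . $$
The concavity of $q \circ F^{-1}$ gives $\ell \leq 1/(2q(m))$ and $q \leq 2q(m)$. Hence
\begin{equation}\label{eq_1d}
\ell \leq \sqrt{3}\, \sigma \qquad \text{and} \qquad q \leq \sqrt{2} / \sigma .
\end{equation}
For a needle $I$ and $x \in I$, we write $\sigma_I$ and $\ell_I(x)$ for these quantities, and $\tau_I(x)$ for the unit tangent vector of $I$. By (ii),
\begin{equation}\label{eq_sigma}
\sigma_I^2 = \var_{\mu_I}(u).
\end{equation}

The next proposition turns information about the vectors $\ell_I \tau_I$ into a functional inequality. Only a fixed proportion of the needles has to be controlled.

\begin{proposition}\label{prop_transfer}
In either setting, let $(\| \cdot \|_x)_{x \in M}$ be a measurable family of norms on the tangent spaces, and let $A, \kappa > 0$. Suppose that for every Borel set $E$ with $0 < \mu(E) < 1$, the decomposition of Theorem \ref{thm_needle} contains a set $G$ of needles with $\nu(G) \geq \kappa$ such that
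$$ \ell_I(x) \, |\langle \xi, \tau_I(x) \rangle| \leq A \| \xi \|_x \qquad \qquad (I \in G, \ x \in I, \ \xi \in T_x M). $$
Then every locally Lipschitz $f: M \to \RR$ satisfies
$$ \int |f - m_f| \, d\mu \leq \frac{2A}{\kappa} \int \| \nabla f(x) \|_x \, d\mu(x). $$
\end{proposition}

In setting (a), the last two conditions in \eqref{eq_body} hold along almost every needle, whether it is short or long.

\begin{lemma}\label{lem_potential}
In setting (a), let $I$ be a needle satisfying (ii) and (iii), let $x \in I$, and put $v = \ell_I(x) \tau_I(x) / 8$. Then
$$ V(x+v) + V(x-v) - 2V(x) \leq 1 \qquad \text{and} \qquad V(x \pm v) - V(x) \leq \sqrt{n}. $$
\end{lemma}

For the surface measure we need to know that many needles are short. This will come from the following small-ball estimate.

\begin{lemma}\label{lem_surface}
Let $n \geq 3$, let $K \subseteq \RR^n$ be a convex body with smooth boundary, and let $\omega$ be its surface measure. If $u: \partial K \to \RR$ is $1$-Lipschitz for the geodesic distance, then for some $a \in \RR$,
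$$ \omega \{ a \leq u \leq a + C s_K \} \geq 1/5. $$
Moreover, $\| \cov(\omega) \|_{op} \geq c \, s_K^2$.
\end{lemma}

Proposition \ref{prop_transfer}, Lemma \ref{lem_potential} and Lemma \ref{lem_surface} are proved in Sections \ref{sec_transfer}, \ref{sec_potential} and \ref{sec_surface}. The results stated in the introduction are deduced from them in Section \ref{sec_proof}.

\section{From needles to functional inequalities}\label{sec_transfer}

\begin{proof}[Proof of Proposition \ref{prop_transfer}]
Let $q$, $F$ and $\ell$ be as in the previous section, and let $g$ be bounded and locally Lipschitz on the underlying interval. Bounding $|g(a) - g(b)|$ by the integral of $|g'|$ between $a$ and $b$, we get
\begin{equation}\label{eq_line}
\frac12 \iint |g(a) - g(b)| \, q(a) q(b) \, da \, db \leq \int |g'| \, F (1-F) \leq \int |g'| \, \ell \, q .
\end{equation}

For $t \in \RR$ set $p_t = \mu\{f > t\}$. Fix $t$ with $0 < p_t < 1$, and take the decomposition associated with $E = \{f > t\}$. For $\eps > 0$ let
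$$ g_\eps = \min \{ (f-t)_+ / \eps, \, 1 \}. $$
Outside a $\mu$-null set, $g_\eps$ is differentiable and $\nabla g_\eps = \eps^{-1} 1_{\{t < f < t+\eps\}} \nabla f$. This null set is $\mu_I$-null for almost every $I$. We may therefore apply \eqref{eq_line} on the needles of $G$, use the hypothesis, and integrate with respect to $\nu$:
$$ \int_G \frac12 \iint |g_\eps(x) - g_\eps(y)| \, d\mu_I(x) \, d\mu_I(y) \, d\nu(I)
\leq \frac{A}{\eps} \int_{\{t < f < t+\eps\}} \| \nabla f \|_x \, d\mu . $$
As $\eps \to 0$, the function $g_\eps$ converges pointwise to $1_E$. By property (i) and dominated convergence, the left-hand side tends to $\nu(G) \, p_t (1 - p_t)$. Consequently
$$ \frac{\kappa}{2} \min\{p_t, 1-p_t\} \leq \liminf_{\eps \to 0} \frac{A}{\eps} \int_{\{t < f < t+\eps\}} \| \nabla f \|_x \, d\mu , $$
and this is trivially true when $p_t \in \{0,1\}$. Now integrate over $t \in \RR$. The left-hand side gives $\frac{\kappa}{2} \int |f - m_f| \, d\mu$. By Fatou's lemma and Fubini's theorem, the right-hand side gives at most $A \int \| \nabla f \|_x \, d\mu$.
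\end{proof}

\section{Controlling the potential along a needle}\label{sec_potential}

We first check that a log-concave density on the line is almost constant at the scale of its local length.

\begin{lemma}\label{lem_flat}
Let $q$ be a log-concave probability density on an open interval, and let $t$ be a point of this interval. If $|r| \leq \ell(t)/4$, then $t + r$ lies in the interval and $q(t+r) \geq \frac23 \, q(t)$.
\end{lemma}

\begin{proof}
Extend $h = q \circ F^{-1}$ by continuity to a nonnegative concave function on $[0,1]$. Put $p = F(t)$ and $w = \min\{p, 1-p\}$, so that $p \pm w \in [0,1]$ and $\ell(t) = w / h(p)$. Let $0 \leq \eps \leq 1/3$ and $p' = p \pm \eps w$. Then
$$ p' = (1-\eps) p + \eps (p \pm w) \qquad \text{and} \qquad p = \frac{p' + \eps (p \mp w)}{1+\eps}. $$
By concavity, $(1-\eps) h(p) \leq h(p') \leq (1+\eps) h(p)$. Thus $h / h(p)$ takes values in $[2/3, 4/3]$ on $[p - w/3, p + w/3]$. Since $(F^{-1})' = 1/h$, the image of this interval under $F^{-1}$ contains every point within distance
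$$ \frac{w}{3} \cdot \frac{3}{4 h(p)} = \frac{\ell(t)}{4} $$
of $t$. At those points $q \geq \frac23 h(p) = \frac23 q(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_potential}]
Regard $V$, $J$ and $q = J e^{-V}$ as functions of the arclength parameter. Let $t$ be the parameter of $x$, and let $r = \ell_I(x)/4$. Set
$$ a = \left( \frac{J(t+r)}{J(t)} \right)^{1/n}, \qquad b = \left( \frac{J(t-r)}{J(t)} \right)^{1/n}, \qquad D = V(t+r) + V(t-r) - 2V(t). $$
The concavity of $J^{1/n}$ gives $a + b \leq 2$, and hence $ab \leq 1$. The convexity of $V$ gives $D \geq 0$. By Lemma \ref{lem_flat},
$$ (ab)^n e^{-D} = \frac{q(t+r) \, q(t-r)}{q(t)^2} \geq \frac49 > e^{-1}. $$
Each of the two factors on the left is at most one, so each is at least $e^{-1}$. Therefore $D \leq 1$ and $ab \geq e^{-1/n} \geq 1 - 1/n$. It follows that
$$ (a-1)^2 = 1 - a(2-a) \leq 1 - ab \leq 1/n . $$
Using Lemma \ref{lem_flat} once more,
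$$ V(t+r) - V(t) = \log \frac{q(t)}{q(t+r)} + n \log a \leq \log \frac32 + \sqrt{n} \leq 2 \sqrt{n}. $$
The same bound holds for $V(t-r) - V(t)$. By convexity, replacing $r$ with $r/2$ at least halves the bounds on these two increments and on $D$.
\end{proof}

\section{Lipschitz functions on a convex hypersurface}\label{sec_surface}

In this section $K$ has a smooth boundary with outer unit normal $N$, and $\omega$ is its surface measure. The geodesic distance on $\partial K$ can be far larger than the Euclidean distance, as on the two faces of a thin lens. The next lemma shows that this happens only for almost opposite normals.

\begin{lemma}\label{lem_normals}
Among any three points of $\partial K$ there are two, $x$ and $y$, whose geodesic distance is at most $5|x-y|$.
\end{lemma}

\begin{proof}
Expanding the squared length of the sum of the three normals, we find two of the points with $\langle N(x), N(y) \rangle \geq -1/2$. Then $|N(x) + N(y)| \geq 1$. The unit vector $w$ in the direction of $N(x) + N(y)$ thus satisfies
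$$ \langle w, N(x) \rangle = \langle w, N(y) \rangle \geq 1/2. $$
Put $r = |x-y|$ and consider the polygonal path through $x$, $x + 2rw$, $y + 2rw$ and $y$, whose length is $5r$. Its first two segments lie in the half-space $\{ z \, ; \, \langle z - x, N(x) \rangle \geq 0 \}$, and the third lies in the corresponding half-space at $y$. Hence the path avoids the interior of $K$. The nearest-point projection onto $K$ is $1$-Lipschitz, and it maps this path to a path in $\partial K$ from $x$ to $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_surface}]
Let $S$ be the area of $\partial K$, and set
$$ \delta = \vol(K)/S, \qquad L = K + \delta B^n . $$
Write $\lambda$ for the uniform probability measure on $L$, and $s_L^2 = \| \cov(\lambda) \|_{op}$. By the Brunn-Minkowski inequality, $t \mapsto \vol(K + tB^n)^{1/n}$ is concave. Comparing it with its tangent at zero gives
$$ \vol(L) \leq (1 + 1/n)^n \, \vol(K) \leq e \, \vol(K). $$
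For a Borel set $A \subseteq \partial K$ let $\widehat{A} = \{ x + tN(x) \, ; \, x \in A, \ 0 < t \leq \delta \}$. The map $(x,t) \mapsto x + tN(x)$ is injective for $t > 0$. Its Jacobian is at least one, since the principal curvatures are nonnegative. Thus $\vol(\widehat{A}) \geq \delta S \, \omega(A)$, and
\begin{equation}\label{eq_collar}
\lambda(K) \geq 1/e, \qquad \lambda(\widehat{A}) \geq \omega(A)/e .
\end{equation}

We begin by comparing covariances. The one-dimensional marginals of $\lambda$ are log-concave. By \eqref{eq_1d}, if in every direction some slab of width $w$ has $\lambda$-measure at least $3/(4e)$, then $s_L \leq 6w$. By Chebyshev's inequality, in every direction a slab of width $4s_K$ contains three quarters of $K$. Together with $\lambda(K) \geq 1/e$, this shows that
\begin{equation}\label{eq_sL}
s_K / \sqrt{e} \leq s_L \leq 24 \, s_K .
\end{equation}
Next, let $b$ be the barycenter of $\omega$ and let $s^2 = \| \cov(\omega) \|_{op}$. The divergence theorem gives
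$$ n \delta = \int_{\partial K} \langle x - b, N(x) \rangle \, d\omega(x) \leq \sqrt{n} \, s , $$
so $\delta \leq s$. For a unit vector $\theta$, the set $A = \{ x \in \partial K \, ; \, |\langle x - b, \theta \rangle| \leq 2s \}$ has $\omega(A) \geq 3/4$, and $\widehat{A}$ lies in a slab of width $6s$ orthogonal to $\theta$. Hence $s_L \leq 36 s$ by \eqref{eq_collar}. In view of \eqref{eq_sL}, this proves the second assertion of the lemma.

For the first assertion, let $a_j = \inf \{ a \, ; \, \omega\{u \leq a\} \geq j/5 \}$ for $j = 1, \ldots, 4$. The sets
$$ A_1 = \{ u \leq a_1 \}, \qquad A_2 = \{ a_2 \leq u \leq a_3 \}, \qquad A_3 = \{ u \geq a_4 \} $$
each have $\omega$-measure at least $1/5$. So do the two gaps $\{ a_1 \leq u \leq a_2 \}$ and $\{ a_3 \leq u \leq a_4 \}$.

Let $\phi_i$ be the Euclidean distance to $\widehat{A_i}$. Since $\phi_i$ vanishes on $\widehat{A_i}$, the Cauchy-Schwarz inequality gives $\lambda(\widehat{A_i}) \int \phi_i^2 \, d\lambda \leq \var_\lambda(\phi_i)$. By \eqref{eq_collar}, \eqref{eq_sL} and the KLS theorem \eqref{eq_KLS},
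$$ \int_L (\phi_1^2 + \phi_2^2 + \phi_3^2) \, d\lambda \leq 15 e \, C_P(\lambda) \leq C s_K^2 . $$
Some point of $L$ is therefore within distance $C s_K$ of all three sets $\widehat{A_i}$. The nearest-point projection onto $K$ maps $\widehat{A_i}$ to $A_i$. We thus obtain points $x_i \in A_i$ at mutual Euclidean distances at most $C s_K$.

By Lemma \ref{lem_normals}, $|u(x_i) - u(x_j)| \leq C' s_K$ for some $i \neq j$. The values $u(x_i)$ and $u(x_j)$ lie on opposite sides of one of the two gaps. Hence $a_2 - a_1 \leq C' s_K$ or $a_4 - a_3 \leq C' s_K$, as required.
\end{proof}

\section{Proof of the main results}\label{sec_proof}

\begin{proof}[Proof of Theorem \ref{thm_local}]
Take any decomposition provided by Theorem \ref{thm_needle}. By \eqref{eq_sigma}, the law of total variance and the Poincar\'e inequality,
$$ \int \sigma_I^2 \, d\nu(I) \leq \var_\mu(u) \leq C_P(\mu). $$
So the set $G$ of needles with $\sigma_I^2 \leq 3 C_P(\mu)$ has $\nu(G) \geq 2/3$. On these needles $\ell_I \leq 3 \sqrt{C_P(\mu)}$, by \eqref{eq_1d}. Set
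$$ A = \max \big\{ 8, \ 3 \sqrt{C_P(\mu)} \big\}. $$
For $I \in G$ and $x \in I$, the vector $\ell_I(x) \tau_I(x) / A$ has length at most one. By Lemma \ref{lem_potential} and the convexity of $V$, it also satisfies the other conditions in \eqref{eq_body}. It therefore belongs to $B(x)$, and Proposition \ref{prop_transfer} applies with $\kappa = 2/3$. We obtain the first inequality with
$$ C = 3A = \max \big\{ 24, \ 9 \sqrt{C_P(\mu)} \big\}, $$
which is less than $115$ by \eqref{eq_KLS}.

For bounded $f$, the second inequality follows by applying the first to $(f - m_f)|f - m_f|$, which has median zero, and using the Cauchy-Schwarz inequality. The general case follows by truncation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_two}]
(i) Suppose that $V$ is differentiable at $x$ and let $v \in B(x)$. By convexity,
$$ \pm \langle \nabla V(x), v \rangle \leq V(x \pm v) - V(x) \leq \sqrt{n}. $$
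Thus $\langle Qv, v \rangle \leq 2$ for $Q = \id + \nabla V \otimes \nabla V / n$. Consequently
$$ \| \xi \|_x^2 \leq 2 \langle Q^{-1} \xi, \xi \rangle = 2 \left( |\xi|^2 - \frac{\langle \xi, \nabla V \rangle^2}{n + |\nabla V|^2} \right). $$

(ii) We may assume that $A_0$ is nonempty. Let $\rho$ be the maximum of the Euclidean and Hilbert metrics, and put $f = \min\{ \rho(\cdot, A_0), \eps \}$. A vector $v \in B(x)$ satisfies $|v| \leq 1$ and $x \pm v \in K$, so its length at $x$ is at most one in both metrics. Hence $\| \nabla f \|_x \leq 1$ almost everywhere. Since $f = 0$ on $A_0$ and $f = \eps$ on $A_1$, the gradient vanishes almost everywhere on $A_0 \cup A_1$, and $\int |f - m_f| \, d\mu \geq \eps \min\{ \mu(A_0), \mu(A_1) \}$. Theorem \ref{thm_local} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_boundary} for the cone measure]
Apply Theorem \ref{thm_local} to an isotropic linear image of $K$ and change variables back. For every Lipschitz function $g$ on $K$ we get
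\begin{equation}\label{eq_inK}
\EE |g(Y) - m_g| \leq C \, \EE \sup \big\{ \langle \nabla g(Y), v \rangle \, ; \, |v| \leq s_K, \ Y \pm v \in K \big\}.
\end{equation}
Write $y = rx$ with $r = \| y \|_K$ and $x \in \partial K$. When $y$ is uniform in $K$, the variables $r$ and $x$ are independent, $x$ has law $\omega$, and $r$ has density $n r^{n-1}$ on $[0,1]$.

Let $g(y) = f(x) - m_f$. This function is not Lipschitz at the origin, but \eqref{eq_inK} still applies to it. Indeed, $g \cdot \min\{1, r/\eps\}$ is Lipschitz and has median zero. It differs from $g$ only on $\eps K$, where its gradient is $O(1/\eps)$, and this set has measure $\eps^n$. So we may let $\eps \to 0$.

At almost every $y$, with $N = N(x)$ and $h = \langle x, N \rangle$, we have $\nabla r = N/h$. Therefore
$$ \langle \nabla g(y), v \rangle = \frac{1}{r} \Big\langle \nabla_{\partial K} f(x), \ v - \frac{\langle v, N \rangle}{h} \, x \Big\rangle . $$
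If $y \pm v \in K$, then $rh \pm \langle v, N \rangle \leq h$, so that
\begin{equation}\label{eq_normal}
|\langle v, N \rangle| / h \leq 1 - r .
\end{equation}
Furthermore $K \subseteq (n+1) s_K B^n$, by \cite[Theorem 4.1]{KLS}. The supremum in \eqref{eq_inK} is thus at most
$$ s_K \, |\nabla_{\partial K} f(x)| \cdot \frac{1 + (n+1)(1-r)}{r} . $$
The last factor has expectation $(2n+1)/(n-1) \leq 4$, and \eqref{eq_boundary} follows.

As in the proof of Theorem \ref{thm_local}, inequality \eqref{eq_boundary} implies $C_P(\omega) \leq C s_K^2$. Testing linear functions gives $C_P(\omega) \geq \| \cov(\omega) \|_{op} = \frac{n+2}{n} s_K^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_boundary} for the surface measure]
Suppose first that $\partial K$ is smooth. By the Gauss equation it has nonnegative curvature, so we are in setting (b). Take any decomposition provided by Theorem \ref{thm_needle}. By Lemma \ref{lem_surface}, with probability at least $1/5$ the function $u$ takes values in a certain interval of length $R = C s_K$. By property (ii) and \eqref{eq_1d}, this event has $\mu_I$-probability at most $\sqrt{2} R / \sigma_I$. Hence the set $G$ of needles with $\sigma_I \leq 10 \sqrt{2} R$ satisfies
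$$ \frac15 \leq \nu(G) + \frac{1}{10}. $$
On these needles $\ell_I \leq 10 \sqrt{6} R$, again by \eqref{eq_1d}. Proposition \ref{prop_transfer}, with the Riemannian norm and $\kappa = 1/10$, yields \eqref{eq_boundary}. The upper bound on $C_P(\omega)$ follows as before. The lower bound follows from linear functions and the second assertion of Lemma \ref{lem_surface}.

For a general $K$, choose smooth convex bodies $K_j \to K$, and parametrize all the boundaries radially by the unit sphere. The gauges converge uniformly on the sphere. By convexity, their gradients are uniformly bounded and converge almost everywhere. The induced metrics and the area densities therefore converge almost everywhere, with uniform upper and lower bounds. Since $s_{K_j} \to s_K$ and $\int |f - m_f| \, d\omega = \inf_a \int |f - a| \, d\omega$, both \eqref{eq_boundary} and the covariance bound pass to the limit.
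\end{proof}

\begin{remark}\label{rem_cube}
Let $K = [-\sqrt{3}, \sqrt{3}]^n$ with $n$ large, and consider
$$ f(x) = \frac{|x|^2}{\sqrt{n} \, \| x \|_\infty^2} . $$
The singularity at the origin is harmless, as above. Given the coordinate $x_k$ of largest modulus, the other ratios $x_i / |x_k|$ are independent and uniform in $[-1,1]$. Thus $\int |f - m_f| \, d\mu$ is of order one.

The derivative $\partial_k f$ is typically of order $\sqrt{n}$, so the right-hand side of the KLS inequality is of order $\sqrt{n}$. So is the right-hand side of Lov\'asz's inequality, which is the mean of $\sum_i (\sqrt{3} - |x_i|) \, |\partial_i f|$. On the other hand, bounding $v_k$ by the distance to the facet and the remaining coordinates by $|v| \leq 1$ gives
$$ \| \nabla f \|_x \leq \frac{2}{|x_k|} + \big( \sqrt{3} - |x_k| \big) \frac{2 \sqrt{n}}{|x_k|}, $$
and this has bounded mean.
\end{remark}

\begin{remark}\label{rem_sharp}
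None of the bounds $1$, $1$ and $\sqrt{n}$ in \eqref{eq_body} can be replaced by a quantity of smaller order. For the first two, take the standard Gaussian measure and a linear function. For the third, take the same measure and $f = V$, whose fluctuations are of order $\sqrt{n}$.

When $n = 1$, any weight $w$ that can replace $\| 1 \|_x$ in the first inequality of Theorem \ref{thm_local} satisfies $w \geq \ell / C$ almost everywhere, as is seen by approximating indicators of half-lines. If $v \in B(x)$, then each side of $x$ carries mass at least $|v| e^{-V(x) - 1}$. Thus $\| 1 \|_x \leq e \, \ell(x)$, and the local norm is the smallest admissible weight up to a constant.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm_boundary} for the cone measure needs the local norm. Without \eqref{eq_normal}, the factor $1-r$ is lost, and the Euclidean inequality leaves an extra weight of size up to $|x| / \langle x, N \rangle$. On the cube this is typically of order $\sqrt{n}$.

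The surface statement, phrased in terms of $\cov(\omega)$, does not extend to nonnegatively curved submanifolds of codimension two. Take $K = [-R,R] \times B^{n-1}$ and bend its long axis into a simple curve of length $2R$ inside a unit disc. This embeds $\partial K$ isometrically in $\RR^{n+1}$ with bounded covariance, while its Poincar\'e constant is at least $cR^2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BK} Balasubramanian, K., Kasiviswanathan, S., \emph{A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures}. arXiv:2610.07728.

\bibitem{BKL} Bizeul, P., Klartag, B., Lehec, J., \emph{Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture}. arXiv:2610.05474.

\bibitem{B96} Bobkov, S. G., \emph{Extremal properties of half-spaces for log-concave distributions}. Ann. Probab. 24 (1996), 35--48.

\bibitem{B99} Bobkov, S. G., \emph{Isoperimetric and analytic inequalities for log-concave probability measures}. Ann. Probab. 27 (1999), 1903--1921.

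\bibitem{Chen} Chen, Y., \emph{An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture}. Geom. Funct. Anal. 31 (2021), 34--61.

\bibitem{Eldan} Eldan, R., \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}. Geom. Funct. Anal. 23 (2013), 532--569.

\bibitem{KLS} Kannan, R., Lov\'asz, L., Simonovits, M., \emph{Isoperimetric problems for convex bodies and a localization lemma}. Discrete Comput. Geom. 13 (1995), 541--559.

\bibitem{Kneedle} Klartag, B., \emph{Needle decompositions in Riemannian geometry}. Mem. Amer. Math. Soc. 249 (2017), no. 1180.

\bibitem{Klog} Klartag, B., \emph{Logarithmic bounds for isoperimetry and slices of convex sets}. Ars Inven. Anal. (2023), Paper No. 4.

\bibitem{KL} Klartag, B., Lehec, J., \emph{Bourgain's slicing problem and KLS isoperimetry up to polylog}. Geom. Funct. Anal. 32 (2022), 1134--1159.

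\bibitem{KM14} Kolesnikov, A. V., Milman, E., \emph{Remarks on the KLS conjecture and Hardy-type inequalities}. Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer (2014), 273--292.

\bibitem{KM16} Kolesnikov, A. V., Milman, E., \emph{Riemannian metrics on convex sets with applications to Poincar\'e and log-Sobolev inequalities}. Calc. Var. Partial Differential Equations 55 (2016), Paper No. 77.

\bibitem{KM18} Kolesnikov, A. V., Milman, E., \emph{Poincar\'e and Brunn-Minkowski inequalities on the boundary of weighted Riemannian manifolds}. Amer. J. Math. 140 (2018), 1147--1185.

\bibitem{LV} Lee, Y. T., Vempala, S., \emph{Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing}. Ann. of Math. 199 (2024), 1043--1092.

\bibitem{Letwin} Letwin, B., \emph{The KLS constant is $O(\log^{1/4} n)$}. arXiv:2607.24164.

\bibitem{Lovasz} Lov\'asz, L., \emph{Hit-and-run mixes fast}. Math. Program. 86 (1999), 443--461.

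\bibitem{M09} Milman, E., \emph{On the role of convexity in isoperimetry, spectral gap and concentration}. Invent. Math. 177 (2009), 1--43.

\bibitem{M26} Milman, E., \emph{Presenting a simple proof of the KLS theorem via the moment map}. arXiv:2612.30976.

\bibitem{SZ} Song, Z., Zhang, X., \emph{An $O(1)$ bound for the KLS constant}. arXiv:2610.01447.

\end{thebibliography}

\end{document}
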